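\documentclass[aos]{imsart}

\RequirePackage{amsthm,amsmath,amsfonts,amssymb}
\RequirePackage[numbers]{natbib}
\RequirePackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\startlocaldefs
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\Prob}{\mathbb{P}}
\endlocaldefs

\begin{document}

\begin{frontmatter}
\title{Bounds on FWER in Normal Distributions from the Overlap of Two Arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{FWER and the Overlap of Two Arcs}

\begin{abstract}
Correlation among test statistics can hold the familywise error rate (FWER) of the Bonferroni procedure well below its nominal level. For normal statistics, Dey quantified this effect by an upper bound valid for every number of hypotheses. We give a short, self-contained proof of that bound in both the equicorrelated and the general setup. Its main step is that two arcs of length $L<\pi$, with centres at angular distance $\theta$, overlap in length $\max(L-\theta,0)$. The proof needs no correlated density, differentiation or limiting argument, and it also covers negative correlations.
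\end{abstract}

\begin{keyword}[class=MSC]
\kwd[Primary ]{62J15}
\kwd[; secondary ]{60E15}
\end{keyword}

\begin{keyword}
\kwd{Familywise error rate}
\kwd{Bonferroni procedure}
\kwd{Correlated normal statistics}
\kwd{Rotation invariance}
\end{keyword}
\end{frontmatter}

\section{Introduction}

Test statistics are correlated when treatments share a control group, when several endpoints are measured on one patient, or when genetic markers lie close together. The Bonferroni procedure controls the familywise error rate (FWER) in all these situations. However, it charges separately for false rejections that tend to occur together, and so leaves part of its nominal level $\alpha$ unused.

For positively correlated normal statistics, Das and Bhandari~\cite{das} and Dey and Bhandari~\cite{db23} studied this loss as the number $n$ of hypotheses grows. Dey~\cite{dey} obtained a bound for every fixed $n$. It is the main theorem of that paper, stated as Theorem 3.1 for a common correlation and as Theorem 4.1 for general nonnegative correlations, and the other bounds there are derived from it. Its proof quotes the union inequalities of Kwerel~\cite{kwerel} and Kounias~\cite{kounias}, and an integral formula for the bivariate normal distribution function from Monhor~\cite{monhor}. The formula carries all the analytic work, and it is quoted again in later work on generalized error rates~\cite{db25}.

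We prove the theorem in full without appealing to any of these results. Two correlated standard normal variables are projections of a single standard normal point of the plane. Once the distance of this point from the origin is fixed, each test rejects on an arc of a circle, and both reject on the overlap of two equal arcs. The exponential in Dey's bound is just the tail probability of the length of these arcs.

Several ideas here come from earlier work. The opening line of the proof, which passes from $n$ tests to pairs, is the argument behind Kounias's inequality, extended to trees by Hunter~\cite{hunter} and Worsley~\cite{worsley}. The formula that we reach for a pair is classical and goes back to Sheppard~\cite{shep00}; Meyer~\cite{meyer} surveys its various forms. At cutoff zero our arcs become semicircles, and the computation becomes the familiar geometric proof of the quadrant formula~\cite{shep99}. Measuring rejection regions on a sphere goes back at least to Hotelling~\cite{hotelling}, and Efron~\cite{efron} used the angles between test statistics to bound error rates. What we contribute is a shorter route to a known inequality.

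Section 2 fixes the notation and recalls the earlier proof. Sections 3 and 4 state the bounds for equal and for arbitrary correlations. Section 5 compares our argument with the known ones, and Section 6 indicates an extension. The Appendix contains all the proofs.

\section{Preliminaries}

Let $X_1,\ldots,X_n$ be jointly normal with means $\mu_i$, unit variances and correlation matrix $R=(\rho_{ij})$, which may be singular. Fix $\alpha\in(0,1)$ and put
$$p=\alpha/n,\qquad x=\Phi^{-1}(1-p),$$
where $\Phi$ is the standard normal distribution function. The one-sided Bonferroni procedure rejects $H_{0i}:\mu_i=0$ when $X_i>x$. As in~\cite{dey}, probabilities are computed under the global null, so that
$$\FWER(n,\alpha,R)=\Prob\Big(\max_{1\le i\le n}X_i>x\Big).$$
We write $\FWER(n,\alpha,\rho)$ when $\rho_{ij}=\rho$ for all $i\ne j$. The bounds are expressed through the signed integral
\begin{equation}\label{eq:I}
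I(\rho)=\frac{1}{2\pi}\int_0^{\rho}\frac{e^{-x^2/(1+z)}}{\sqrt{1-z^2}}\,dz,\qquad -1\le\rho\le1.
\end{equation}

The proof in~\cite{dey} starts from the quoted formula
$$\Prob(X_i\le x,\ X_j\le x)=\Phi(x)^2+I(\rho_{ij}),\qquad x>0,\ \rho_{ij}\ge0.$$
It converts this to upper tails by inclusion and exclusion, and inserts the result in a union inequality. Table~\ref{tab} matches the statements of~\cite{dey} with ours. Nothing in its last column is assumed below.

\begin{table}[h]
\caption{Bounds on the Bonferroni FWER and the results quoted for them in \cite{dey}}
\label{tab}
\begin{tabular}{@{}lll@{}}
\hline
\textbf{Here} & \textbf{In \cite{dey}} & \textbf{Quoted there}\\
\hline
Theorem \ref{thm:equi} & Theorem 3.1 & Kwerel's inequality, Monhor's formula\\
Theorem \ref{thm:gen} & Theorem 4.1 & Kounias's inequality, Monhor's formula\\
Corollaries \ref{cor:equi}, \ref{cor:gen}(a) & Corollaries 3.2, 4.2 & Chebyshev and Hermite--Hadamard inequalities\\
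\hline
\end{tabular}
\end{table}

\section{Bounds on FWER in the Equicorrelated Setup}

We begin with the main theorem.

\begin{theorem}[Dey~\cite{dey}]\label{thm:equi}
For every $n\ge1$, $\alpha\in(0,1)$ and $\rho\in[0,1]$,
$$\FWER(n,\alpha,\rho)\le\alpha-\frac{(n-1)\alpha^2}{n^2}-\frac{n-1}{2\pi}\int_0^{\rho}\frac{e^{-x^2/(1+z)}}{\sqrt{1-z^2}}\,dz.$$
\end{theorem}

Replacing the exponential by a tangent line gives the closed-form bound of~\cite{dey}.

\begin{corollary}\label{cor:equi}
If in addition $x\ge2$, then
$$\FWER(n,\alpha,\rho)\le\alpha-\frac{(n-1)\alpha^2}{n^2}-\frac{n-1}{2\pi}\,e^{-x^2/(1+\rho/2)}\arcsin\rho.$$
\end{corollary}

The case-by-case bounds of~\cite{dey} weaken the main theorem further by numerical estimates. We do not revisit their constants.

\section{Bounds on FWER in the General Setup}

Our proof makes no use of the equality or the signs of the correlations, and it gives the following at no extra cost.

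\begin{theorem}\label{thm:gen}
For every $n\ge1$, $\alpha\in(0,1)$, correlation matrix $R$ and index $i$,
$$\FWER(n,\alpha,R)\le\alpha-\frac{(n-1)\alpha^2}{n^2}-\sum_{j\ne i}I(\rho_{ij}).$$
Equality holds when $n\le2$.
\end{theorem}

Theorem 4.1 of~\cite{dey} is the case in which $R$ has nonnegative entries and $i$ maximizes $\sum_{j\ne i}\rho_{ij}$.

\begin{corollary}\label{cor:gen}
Let $n\ge2$, and suppose that row $i$ of $R$ is nonnegative.
\begin{enumerate}
\item[(a)] If $x\ge2$, then
$$\FWER(n,\alpha,R)\le\alpha-\frac{(n-1)\alpha^2}{n^2}-\frac1{2\pi}\sum_{j\ne i}e^{-x^2/(1+\rho_{ij}/2)}\arcsin\rho_{ij}.$$
\item[(b)] With $\bar\rho_i=\frac1{n-1}\sum_{j\ne i}\rho_{ij}$,
$$\FWER(n,\alpha,R)\le\alpha-\frac{(n-1)\alpha^2}{n^2}-(n-1)I(\bar\rho_i).$$
\end{enumerate}
\end{corollary}

By part (b), any lower estimate of $I$ made for the equicorrelated setup serves the general setup as well, with $\bar\rho_i$ in place of $\rho$.

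\begin{remark}
The proof in~\cite{dey} identifies the row with the largest correlation sum with the row giving the best bound. These rows can differ. Let $R$ be block diagonal, with a $2\times2$ block of correlation $1/2$ and a $3\times3$ block of common correlation $1/4+\varepsilon$. The second block has the larger row sums. But $I$ is strictly convex on $[0,1]$ and $I(0)=0$, so $I(1/2)>2I(1/4+\varepsilon)$ for small $\varepsilon>0$. The statement in~\cite{dey} is unaffected, because every row gives a valid bound.
\end{remark}

\section{Comparison with Earlier Proofs}

The bound is an equality for $n=2$, and the passage from pairs to general $n$ takes one line. The substance of the theorem is therefore the probability that two given tests both reject, which is the step that~\cite{dey} quotes. There are two standard ways of supplying it.

\begin{enumerate}
\item Plackett's method~\cite{plackett} starts from the correlated density $\varphi_\rho(a,b)$ and verifies the equation $\partial_\rho\varphi_\rho=\partial_a\partial_b\varphi_\rho$. One then differentiates under an improper double integral and integrates in $a$, $b$ and $\rho$. At $\rho=1$ there is no density, and a limiting argument is needed.

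\item The geometric method, as in Sheppard~\cite{shep00}, Owen~\cite{owen}, Craig~\cite{craig} and Simon~\cite{simon}, passes to independent coordinates, where the event is a wedge with its vertex away from the origin. One locates the wedge, cuts it into pieces and integrates over each piece. In Owen's form the answer is an integral in a slope $s$ with endpoint $\sqrt{(1-\rho)/(1+\rho)}$; see~\cite[(3.10) and (3.15)]{meyer}. The substitution $z=(1-s^2)/(1+s^2)$ then leads to \eqref{eq:I}.
\end{enumerate}

Our argument is closest to the polar-coordinate versions of the second method. The difference is that we fix the radius and average over the angle first. There is then no wedge to locate or cut, only two intervals to intersect. The correlation enters only as the shift between the intervals, and the cutoff only through their length. One computation covers all $\rho\in[-1,1]$, including the endpoints. The only calculus left is writing an expectation as the integral of a tail probability and substituting $z=\cos t$.

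\section{Concluding Remarks}

Apart from rotation invariance, the proof uses normality only for the tail of the radius and for the independence of uncorrelated variables. It therefore adapts to studentized statistics $T_j=X_j/\sqrt{V/\nu}$, where $V\sim\chi^2_\nu$ is independent of the $X_j$. The radius is divided by $\sqrt{V/\nu}$, so its tail becomes $\mathbb{E}\,e^{-s^2V/(2\nu)}=(1+s^2/\nu)^{-\nu/2}$. If $n\ge2$ and $c$ is the upper $\alpha/n$ quantile of $t_\nu$, steps \eqref{eq:star} and \eqref{eq:arc} below give, for each $i$,
$$\Prob\Big(\max_jT_j>c\Big)\le\alpha-\frac1{2\pi}\sum_{j\ne i}\int_{\arccos\rho_{ij}}^{\pi}\Big(1+\frac{2c^2}{\nu(1+\cos t)}\Big)^{-\nu/2}dt.$$

All the bounds above use only pairs of tests. For triples, the arcs would be replaced by three caps on a sphere, whose overlap has no equally simple expression.

\begin{appendix}
\section*{}

\subsection{Proof of Theorems \ref{thm:equi} and \ref{thm:gen}}

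Theorem \ref{thm:equi} is a special case of Theorem \ref{thm:gen}, so we prove the latter. For $n=1$ both sides equal $\alpha$. Let $n\ge2$, so that $p<1/2$ and $x>0$.

Write $q(\rho)$ for the probability that both members of a standard bivariate normal pair with correlation $\rho$ exceed $x$. If some test rejects, then either test $i$ rejects, or another test rejects while test $i$ does not. Hence
\begin{equation}\label{eq:star}
\FWER(n,\alpha,R)\le p+\sum_{j\ne i}\big(p-q(\rho_{ij})\big)=\alpha-\sum_{j\ne i}q(\rho_{ij}),
\end{equation}
with equality for $n=2$.

To find $q$, write two independent standard normal variables as $Z_1=S\cos U$ and $Z_2=S\sin U$. Their law in these polar coordinates is $se^{-s^2/2}\,ds\,du/(2\pi)$. Thus $U$ is uniform on $[-\pi/2,3\pi/2)$ and independent of $S$, and $\Prob(S>s)=e^{-s^2/2}$. For $\theta=\arccos\rho\in[0,\pi]$, the variables
$$S\cos U=Z_1\qquad\text{and}\qquad S\cos(U-\theta)=Z_1\cos\theta+Z_2\sin\theta$$
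form a standard bivariate normal pair with correlation $\rho$.

Given $S$, the first variable exceeds $x$ exactly when $U$ lies in an arc $(-L/2,L/2)$, whose length $L\in[0,\pi)$ is determined by $S$. The second does so on the shifted arc $(\theta-L/2,\theta+L/2)$. Both arcs lie within the range of $U$, and they overlap in length $\max(L-\theta,0)$. For $0\le t<\pi$, the inequality $L>t$ says that $t/2$ lies in the first arc, that is, $S>x/\cos(t/2)$. Since $2\cos^2(t/2)=1+\cos t$, we obtain
\begin{equation}\label{eq:arc}
q(\rho)=\frac{\mathbb{E}\max(L-\theta,0)}{2\pi}
=\frac1{2\pi}\int_\theta^\pi\Prob(L>t)\,dt
=\frac1{2\pi}\int_\theta^\pi e^{-x^2/(1+\cos t)}\,dt.
\end{equation}
Putting $z=\cos t$ gives $q(\rho)-q(0)=I(\rho)$, and $q(0)=p^2$ by independence. So $q(\rho_{ij})=\alpha^2/n^2+I(\rho_{ij})$, and \eqref{eq:star} is the asserted bound. \qed

\subsection{Proof of Corollaries \ref{cor:equi} and \ref{cor:gen}}

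Put $h(z)=e^{-x^2/(1+z)}$ and $w(z)=(1-z^2)^{-1/2}$. Both are positive and strictly increasing on $[0,1)$, so $I$ is strictly convex on $[0,1]$. Hence $\sum_{j\ne i}I(\rho_{ij})\ge(n-1)I(\bar\rho_i)$, and Theorem \ref{thm:gen} gives Corollary \ref{cor:gen}(b).

Now let $x\ge2$ and $\rho\in[0,1]$. On $[0,1]$,
$$h''(z)=\frac{x^2\,\big(x^2-2(1+z)\big)}{(1+z)^4}\,h(z)\ge0,$$
so $h(z)\ge h(\rho/2)+h'(\rho/2)(z-\rho/2)$. Multiply by $w(z)$ and integrate over $[0,\rho]$. The linear term contributes
$$h'(\rho/2)\int_0^{\rho/2}s\,\big[w(\rho/2+s)-w(\rho/2-s)\big]\,ds\ge0.$$
Therefore $2\pi I(\rho)\ge h(\rho/2)\arcsin\rho$. Inserting this in Theorems \ref{thm:equi} and \ref{thm:gen} gives Corollaries \ref{cor:equi} and \ref{cor:gen}(a). \qed
\end{appendix}

\end{document}
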